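\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}[lemma]{Definition}
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{remark}[lemma]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Fix}{Fix}
\DeclareMathOperator{\ind}{ind}
\numberwithin{equation}{section}

\title{\sf Exact convergence rates for common fixed point problems under arbitrary quasi-cyclic control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Liu and Louren\c{c}o proved that if averaged operators $T_1,\dots,T_m$ satisfy a joint error bound of index $\rho\in(0,1)$, then the error of a quasi-cyclic algorithm is at most $k^{-\rho/(2(1-\rho))+o(1)}$. We determine the true worst-case exponent near a solution for every family of averaged operators definable in an $o$-minimal structure. It equals $\theta/(1-\theta)$, where $\theta$ is a local error bound exponent of the mean $(T_1+\dots+T_m)/m$. In particular, it is the same for all admissible orders and weights, periodic or not. It is never smaller than the known exponent and can be twice as large. In polynomially bounded structures, our upper and lower bounds agree up to constants. For projections, proximal maps and gradient steps we also obtain the exact slowly varying factor, without assuming definability. An example shows that for general definable operators this factor may depend on the weights.
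\end{abstract}

\section{Introduction}
Let $T_1,\dots,T_m$ be $\alpha$-averaged operators, $\alpha\in(0,1)$, on a Euclidean space $\E$ of dimension $n$. We study the problem
\begin{equation}\label{prob}
\text{find}\ \ x\in F:=\bigcap_{i=1}^m\Fix T_i,
\end{equation}
where $\emptyset\ne F\neq\E$, and its solution by the iteration
\begin{equation}\label{alg}
x^{k+1}=x^k-\sum_{i=1}^m w_i^k\,(x^k-T_ix^k),\qquad w^k\in\W:=\Big\{w\in\R^m_+\ \Big|\ \sum_iw_i\le1\Big\}.
\end{equation}
Fix an integer $s\ge1$ and a number $\nu\in(0,1/m]$. We call the control $(w^k)$, and the sequences it generates, \emph{admissible} if every operator receives a weight of at least $\nu$ at least once in any $s$ consecutive steps. The quasi-cyclic algorithms of \cite{BNP15,BLT17,LL} are of this form. They include cyclic and simultaneous projections and many splitting methods.

Rates for \eqref{alg} are usually derived from a joint error bound
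\begin{equation}\label{eb}
\dist(x,F)\le\psi\big(\max_i\|x-T_ix\|\big).
\end{equation}
Borwein, Li and Tam \cite{BLT17} treated $\psi(u)=cu^\rho$. Liu and Louren\c{c}o \cite{LL} allowed any nondecreasing $\psi$ that vanishes at $0_+$ and varies regularly with index $\rho\in[0,1]$, a condition they named \emph{joint Karamata regularity}. In substance, their main theorem \cite[Theorem~3.7]{LL} bounds the number of steps needed for accuracy $t$ by a multiple of
\begin{equation}\label{LLcount}
1+\int_t^{\dist(x^0,F)}\frac{u\,du}{\psi^-(u)^2},
\end{equation}
where $\psi^-$ is a generalized inverse of $\psi$. For $\rho\in(0,1)$ this gives
\begin{equation}\label{LLrate}
\dist(x^k,F)=O(k^{-r})\quad\text{for every } r<\frac{\rho}{2(1-\rho)}.
\end{equation}
They also showed that Karamata regularity always holds when the $T_i$ are definable in an $o$-minimal structure \cite[Theorem~5.5]{LL}. Later work has carried such estimates over to randomized methods \cite{PP,YJLY}. The exponent obtained in \cite{YJLY} is again the one in \eqref{LLrate}.

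These results are upper bounds. They do not tell us how fast \eqref{alg} actually is on a given problem, or whether a different control would be faster. Some converse results are known. An error bound is necessary for linear convergence \cite{LTT}, and a uniform rate for a Picard iteration yields a modulus of regularity \cite{KLN}. Ochiai, Sekiguchi and Waki \cite{OSW} found exact sublinear rates for alternating projections between certain semialgebraic sets and subspaces. We know of no result that identifies the rate for general families of operators and general controls.

We show that for definable operators the rate is governed by $\|\sum_i(x-T_ix)\|$ rather than by the largest residual. If the former satisfies an error bound with best local exponent $\theta$, then every admissible control has worst-case exponent $\theta/(1-\theta)$. An exponent of this shape is familiar for the proximal point method, under a \L{}ojasiewicz inequality \cite{AB09} or a growth condition \cite[Section~8.4]{JSY}. There it comes from a decrease that is guaranteed at every step. Such an argument cannot work here: in Section~\ref{sec:lag}, the decrease of $\dist(x^k,F)$ guaranteed over $s$ steps gives only $k^{-1/2}$, whereas the true rate can be $k^{-1}$.

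A second obstacle is that an arbitrary control does not produce a definable trajectory. We therefore replace long stretches of a trajectory by convex combinations of short ones, which can be chosen definably. We then compare these combinations at two distant scales, using the monotonicity of the maps $I-T_i$. The comparison shows that if some control is slow, then there is a starting point from which all controls are slow.

\subsection{Our contributions}
\begin{itemize}
\item[-] Theorem~\ref{thm:general} is an abstract rate for arbitrary averaged operators. It implies \eqref{LLcount} up to constants and does not use regular variation.
\item[-] Theorem~\ref{thm:main}, our main result, gives upper and lower bounds with exponent $\theta/(1-\theta)$ for all definable operators and all admissible controls. This exponent is at least $\rho/(2(1-\rho))$. For semialgebraic data with a unique solution and $\theta<1$, the worst-case error is of exact order $k^{-\theta/(1-\theta)}$. Random weights obey the same law (Corollary~\ref{cor:random}).
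\item[-] When the maps $I-T_i$ are gradients, Theorem~\ref{thm:grad} determines sublinear worst-case rates up to constants, logarithmic factors included. In Section~\ref{sec:log} we show that for general definable operators two controls can differ by a logarithmic factor.
\end{itemize}
Our lower bounds concern the worst starting point, which may depend on $k$. When $F$ is not a singleton, Theorem~\ref{thm:main} is local: its exponent and constants depend on the solution under consideration.

Section~\ref{sec:pre} collects the tools. The rates are proved in Section~\ref{sec:rates}, and Section~\ref{sec:ex} contains the examples.

\section{Preliminaries on averaged operators and definable functions}\label{sec:pre}
We write $\B(p,t)$ for the closed ball with center $p$ and radius $t$, and $P_C$ for the projection onto $C$. The notation $f\asymp g$ means that $f/g$ stays between two positive constants. Put
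\[
A_i:=I-T_i,\qquad \bar A:=\frac1m\sum_{i=1}^mA_i.
\]
Averagedness of $T_i$ is equivalent to the cocoercivity inequality \cite[Chapter~4]{BC}
\begin{equation}\label{coco}
\|A_ix-A_iy\|^2\le2\alpha\ip{A_ix-A_iy}{x-y}\qquad\forall\,x,y\in\E.
\end{equation}
In particular, $A_i$ is monotone and $2$-Lipschitz.

\paragraph{Sweeps.}
A \emph{sweep} $b$ consists of a point $x^0$ and weights $w^0,\dots,w^{s-1}\in\W$ such that $\max_lw_i^l\ge\nu$ for every $i$. It generates $x^1,\dots,x^s$ through \eqref{alg}. Its \emph{displacement} and its \emph{dissipation} relative to $p\in F$ are
\[
v(b):=x^0-x^s=\sum_{l,i}w_i^lA_ix^l,\qquad e(b):=\sum_{l,i}w_i^l\ip{A_ix^l}{x^l-p}.
\]
Each term of $e(b)$ is nonnegative. Items (i) and (ii) below are standard, see for instance the proof of \cite[Theorem~3.7]{LL}.

\begin{lemma}\label{lem:sweep}
Let $b$ be a sweep, $p\in F$, $e=e(b)$ and $C_0:=4/\nu+16s$.
\begin{enumerate}
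\item[\rm(i)] $\|x^l-p\|$ is nonincreasing in $l$, and $\|x^s-p\|^2\le\|x^0-p\|^2-2(1-\alpha)e$.
\item[\rm(ii)] $\sum_{l,i}w_i^l\|A_ix^l\|^2\le2e$, $\ \max_l\|x^l-x^0\|^2\le2se$, and $\ \max_i\|A_ix^0\|^2\le C_0e$.
\item[\rm(iii)] If $\ip{v(b)}{z-p}\le(1-\alpha)e+\delta$, then $\|x^s-z\|^2\le\|x^0-z\|^2+2\delta$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $w\in\W$ and $x^+=x-\sum_iw_iA_ix$. By convexity and \eqref{coco},
\[
\|x-x^+\|^2\le\sum_iw_i\|A_ix\|^2\le2\alpha\sum_iw_i\ip{A_ix}{x-p}.
\]
Expanding the square, we get
\begin{equation}\label{step}
\|x^+-p\|^2\le\|x-p\|^2-2(1-\alpha)\sum_iw_i\ip{A_ix}{x-p}.
\end{equation}
Summing these inequalities gives (i) and the first two bounds in (ii). If $w_i^l\ge\nu$, then
$\|A_ix^0\|\le\|A_ix^l\|+2\|x^l-x^0\|\le\sqrt{2e/\nu}+2\sqrt{2se}$, which gives the third. Item (iii) follows from (i) and the identity
\[
\|x^s-z\|^2-\|x^0-z\|^2=\|x^s-p\|^2-\|x^0-p\|^2+2\ip{v(b)}{z-p}.\qedhere
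\]
\end{proof}

Along an admissible sequence, $\dist(x^k,F)$ is nonincreasing and the dissipations of consecutive sweeps are summable. By (ii), some cluster point $p$ lies in $F$, and by (i) the sequence converges to $p$. Since $\|p-P_Fx^k\|\le\|x^k-P_Fx^k\|$, we have
\begin{equation}\label{fejer}
\|x^k-p\|\le2\dist(x^k,F).
\end{equation}
A sequence with limit in the interior of $F$ is eventually constant, so only boundary points are of interest.

\paragraph{Definable functions and their indices.}
``Definable'' refers to a fixed $o$-minimal structure on the real field, see \cite{Dri} or \cite[Section~5]{LL}. We use the following facts.
\begin{enumerate}
\item[(D1)] A definable real function is continuous and monotone on some interval $(0,t_0)$ \cite[Chapter~3]{Dri}.
\item[(D2)] A definable family of nonempty sets has a definable selection \cite[Chapter~6]{Dri}.
\item[(D3)] Suppose that the structure is polynomially bounded, as the semialgebraic one is. Then a definable function that is not identically zero near $0_+$ is asymptotic to $ct^a$ for some real $a$ and $c\ne0$ \cite{Mil1}. Only finitely many exponents $a$ occur in a definable family of such functions \cite[Proposition~5.2]{Mil2}.
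\end{enumerate}
Let $\varphi$ be a nonzero definable germ at $0_+$. By (D1), $\varphi(2t)/\varphi(t)$ tends to $2^a$ for some $a\in[-\infty,\infty]$. We set $\ind\varphi:=a$ and $\ind0:=\infty$. For a regularly varying function this is its usual index. Averaging the logarithms of the ratios along $t=2^{-j}$ and using monotonicity, we obtain
\[
\ind\varphi=\lim_{t\to0_+}\frac{\ln|\varphi(t)|}{\ln t}.
\]
Hence $\varphi(t)=O(t^c)$ if $c<\ind\varphi$, and $t^c=O(|\varphi(t)|)$ if $c>\ind\varphi$. Finite indices add under multiplication, and the germs of index at least $a$ form a vector space. Germs with distinct finite indices are linearly independent.

The next lemma controls growth uniformly over a finite-dimensional space of germs. Its proof uses a difference equation of Poincar\'e type, cf.\ \cite[Chapter~8]{Ela}. We identify such a space with the span of fixed representatives of a basis. Given an integer $N\ge1$, we write
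\[
\varphi^\sharp(t):=\max_{0\le d<N}|\varphi(2^dt)|.
\]

\begin{lemma}\label{lem:growth}
Let $H$ be a real vector space of definable germs with $\dim H\le N$. Suppose that its nonzero elements have indices in a compact interval $[a_-,a_+]$, and let $\delta>0$. For every sufficiently large integer $L$ there is $t_L>0$ such that
\[
2^{L(a_--\delta)}\varphi^\sharp(t)\le\varphi^\sharp(2^Lt)\le2^{L(a_++\delta)}\varphi^\sharp(t)\qquad\forall\,\varphi\in H,\ t\in(0,t_L).
\]
\end{lemma}
\begin{proof}
Let $D\varphi(t):=\varphi(2t)$ and $d:=\dim H$. We show by induction on $d$ that $H$ is annihilated by an operator $(D-\lambda_d)\cdots(D-\lambda_1)$, where each $\lambda_j$ is a definable germ with a limit in $[2^{a_-},2^{a_+}]$. The case $d=0$ is trivial.

Nonzero germs each of which is negligible with respect to the previous one are linearly independent. So there is $\varphi_1\in H\setminus\{0\}$ such that no nonzero element of $H$ is $o(\varphi_1)$. Let $\varphi\in H\setminus\R\varphi_1$ and $u:=\varphi/\varphi_1$. If $u$ had a finite limit $c$, then $\varphi-c\varphi_1=o(\varphi_1)$, which is impossible. Thus $|u|\to\infty$ by (D1). With $\lambda_1:=D\varphi_1/\varphi_1$ we have
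\[
(D-\lambda_1)\varphi_1=0,\qquad(D-\lambda_1)\varphi=(D\varphi_1)(Du-u).
\]
We claim that $\ind(Du-u)=\ind u$. If $\ind u\ne0$, then $(Du-u)/u$ has a finite nonzero limit and the claim follows. If $\ind u=0$, then $Du-u=o(u)$ has nonnegative index. A positive index would make $\sum_j|u(2^{-j})-u(2^{-j-1})|$ converge, contrary to $|u|\to\infty$. This proves the claim. Therefore $(D-\lambda_1)\varphi$ has the same index as $\varphi$, and the induction hypothesis applies to $(D-\lambda_1)H$.

Compose the resulting operator on the left with $(D-2^{a_+})^{N-d}$ and expand. For small $t$ and all $\varphi\in H$, the vector $\vec\varphi(t):=(\varphi(2^jt))_{0\le j<N}$ then satisfies $\vec\varphi(2t)=S(t)\vec\varphi(t)$. Here $S(t)$ is a companion matrix that does not depend on $\varphi$. It converges to a matrix $S$ with eigenvalues in $[2^{a_-},2^{a_+}]$. By the spectral radius formula, in the operator norm induced by the maximum norm,
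\[
\|S^L\|<2^{L(a_++\delta)},\qquad\|S^{-L}\|<2^{-L(a_--\delta)}
\]
for all large $L$. For fixed $L$, the product $S(2^{L-1}t)\cdots S(t)$ tends to $S^L$, so it obeys the same bounds for small $t$.
\end{proof}

\section{The mean residual and convergence rates}\label{sec:rates}
Fix a boundary point $p$ of $F$. For $\kappa\in(0,1/2]$ and $t>0$, let
\[
\Omega_\kappa(t):=\{x\in\B(p,t)\mid\dist(x,F)\ge\kappa t\},\qquad
\eta_\kappa(t):=\min_{x\in\Omega_\kappa(t)}\|\bar Ax\|.
\]
The set $\Omega_\kappa(t)$ is compact. It is nonempty because the closed convex set $F$ has a unit normal at $p$.

\subsection{An abstract convergence rate}
Let $K_\kappa(t)\subseteq\R\times\E$ be the convex hull of the pairs $(e(b),v(b))$, where $b$ ranges over the sweeps starting in $\Omega_\kappa(t)$. This set is compact, and we define
\begin{equation}\label{epsdef}
\eps_\kappa(t):=\min\{e+t\|v\|\mid(e,v)\in K_\kappa(t)\}.
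\end{equation}
Passing to the convex hull is a finite-dimensional version of the relaxation by occupation measures used in optimal control \cite{Vin}. The term $t\|v\|$ records that the displacements of a slow sequence must nearly cancel. Joint error bounds make no use of this information.

\begin{theorem}\label{thm:general}
Let $c_\alpha:=2+\frac1{2(1-\alpha)}$ and let $\{x^k\}$ be admissible.
\begin{enumerate}
\item[\rm(i)] $0<C_0^{-1}\min_{x\in\Omega_\kappa(t)}\max_i\|A_ix\|^2\le\eps_\kappa(t)\le2t\,\eta_\kappa(t)\le4t^2$.
\item[\rm(ii)] If $x^0\in\B(p,t)$, then $\dist(x^k,F)<\kappa t$ for all $k\ge sc_\alpha t^2/\eps_\kappa(t)$.
\item[\rm(iii)] If $x^0\in\B(p,R)$, $x^k\to p$ and $R_j:=2^{-j}R$, then
\[
\|x^k-p\|\le R_j\quad\text{for all}\quad k\ge2sc_\alpha\sum_{l=0}^{j-1}\frac{R_l^2}{\eps_{1/4}(R_l)}.
\]
\end{enumerate}
\end{theorem}
\begin{proof}
The lower bound in (i) follows from Lemma~\ref{lem:sweep}(ii) and compactness. For the upper bound, let $b_x$ be the sweep that starts at $x$, takes one step with all weights equal to $1/m$, and then uses zero weights. Then
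\begin{equation}\label{meansweep}
v(b_x)=\bar Ax,\qquad e(b_x)=\ip{\bar Ax}{x-p},
\end{equation}
and $\|\bar Ax\|\le2\|x-p\|$. This proves (i).

For (ii), suppose that $\dist(x^k,F)\ge\kappa t$. The first $N:=\lfloor k/s\rfloor+1$ sweeps of the sequence then start in $\Omega_\kappa(t)$. Their dissipations add up to at most $t^2/(2(1-\alpha))$. Their displacements add up to $x^0-x^{Ns}$, whose norm is at most $2t$. Averaging gives $N\eps_\kappa(t)\le c_\alpha t^2$, so $k<Ns\le sc_\alpha t^2/\eps_\kappa(t)$.

For (iii), apply (ii) with $\kappa=1/4$ to a tail of the sequence. By \eqref{fejer}, the passage from $\B(p,t)$ to $\B(p,t/2)$ takes at most $\lceil sc_\alpha t^2/\eps_{1/4}(t)\rceil$ steps. By (i), the number being rounded exceeds $1/2$, so rounding at most doubles it.
\end{proof}

\begin{remark}\label{rem:recover}
Suppose that \eqref{eb} holds on $\B(p,R)$. Then $\eps_{1/4}(t)\ge\psi^-(t/4)^2/C_0$ by (i). Since $\psi^-$ is nondecreasing, the sum in (iii) is at most a constant times $\int_{R_j/4}^{R/4}u\,\psi^-(u)^{-2}\,du$. This recovers \eqref{LLcount} up to constant factors in the accuracy and in the number of steps.
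\end{remark}

\subsection{Exact exponents for definable operators}
In this subsection the $T_i$ are definable. Then $\eta_\kappa(t)$ is a definable function of $(\kappa,t)$. So is $\eps_\kappa(t)$, because by Carath\'eodory's theorem convex combinations of $n+2$ sweeps suffice in \eqref{epsdef}.

\begin{definition}\label{def:theta}
Let $\sigma:=\sup_\kappa\ind\eta_\kappa\in[1,\infty]$. The \emph{mean error bound exponent} at $p$ is $\theta:=1/\sigma\in[0,1]$. We also set
\[
r_*:=\frac{\theta}{1-\theta}=\frac1{\sigma-1}\in[0,\infty].
\]
\end{definition}

Equivalently, $\theta$ is the supremum of the $\vartheta\in[0,1]$ such that, for each $\kappa$, an error bound
\[
\dist(x,F)\le C_\kappa\Big\|x-\frac1m\sum_{i=1}^mT_ix\Big\|^{\vartheta}
\]
holds for all $x$ near $p$ with $\dist(x,F)\ge\kappa\|x-p\|$. The last restriction is void if $F=\{p\}$. Note that $\theta$ does not depend on $s$, $\nu$ or the control.

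\begin{remark}\label{rem:compare}
Suppose that \eqref{eb} holds near $p$ with $\psi$ of index $\rho>0$. Theorem~\ref{thm:general}(i) gives $1+\ind\eta_\kappa\le2/\rho$ for every $\kappa$. Hence $r_*\ge\rho/(2(1-\rho))$.
\end{remark}

The following proposition is the main step. From a slow convex combination of sweeps, it constructs a point from which no sweep can move away quickly.

\begin{proposition}\label{prop:key}
Suppose that $\eps_\kappa(t)=O(t^q)$ for some $\kappa$ and some real $q\ge2$. Let $0<q'<q$. If the structure is polynomially bounded, $q'=q$ is also allowed. Then there is $\tau\in(0,1/2]$ such that, for every small $t>0$, some $z(t)\in\Omega_\tau(t)$ satisfies
\begin{equation}\label{cert}
\ip{v(b)}{z(t)-p}\le(1-\alpha)e(b)+t^{q'}
\end{equation}
for all sweeps $b$ starting in $\B(p,t)$.
\end{proposition}
\begin{proof}
We may assume that $p=0$.

\emph{Step 1: a definable minimizer.} Let $J:=n+2$. By (D2), the minimum in \eqref{epsdef} is attained by sweeps $b_1(t),\dots,b_J(t)$ and convex coefficients $\pi_1(t),\dots,\pi_J(t)$ that depend definably on $t$. Denote the points, weights and dissipation of $b_j$ by $x_j^l$, $w_{ji}^l$ and $e_j$. Put
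\[
X_j:=\pi_jx_j^0,\qquad Y_{jli}:=\pi_jw_{ji}^lA_ix_j^l.
\]
There are $M:=Jsm$ vectors $Y_{jli}$. The hypothesis and Lemma~\ref{lem:sweep}(ii) give
\begin{equation}\label{sizes}
\pi_je_j=O(t^q),\qquad\|Y_{jli}\|^2\le2\pi_je_j,\qquad\sum_{j,l,i}Y_{jli}=O(t^{q-1}).
\end{equation}

\emph{Step 2: separating the indices.} Consider the span of the germs of all coordinates of the $X_j$. Let $H_1$ be a complement, in this span, of the subspace of germs of index at least $q/2$. The nonzero elements of $H_1$ have finitely many indices, all in $[1,q/2)$. Choose an upper bound $a<q/2$ for them. We can write
\[
X_j=X_j'+O(t^{q'/2}),
\]
where the coordinates of $X_j'$ lie in $H_1$. When $q'=q$, the bound on the remainder follows from (D3).

Likewise, in the span of the coordinates of the $Y_{jli}$, let $H_2$ be a complement of the subspace of germs of index $\infty$. By \eqref{sizes}, the nonzero elements of $H_2$ have finitely many indices, all in $[q/2,\infty)$. We can write
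\[
Y_{jli}=Y'_{jli}+O(t^q),
\]
where the coordinates of $Y'_{jli}$ lie in $H_2$. Set
\begin{gather*}
N:=\max\{1,\dim H_1,\dim H_2\},\qquad\delta:=(q/2-a)/3,\\
\Lambda:=2J(2^N+1)/\kappa,\qquad\Gamma:=sm(\Lambda+NJ).
\end{gather*}
Fix $L$ so large that Lemma~\ref{lem:growth} applies to both $H_1$ and $H_2$ with this $\delta$, and that
\begin{equation}\label{chooseL}
M\nu^{-2}2^{-L\delta}\le1/(\Gamma+1).
\end{equation}

\emph{Step 3: consequences of monotonicity.} Let $t$ be small and let $b$ be any sweep starting at a point $y\in\B(0,t)$. Denote its points by $y^h$ and its weights by $\omega_i^h$. Put
\[
c_{hi}:=\omega_i^hA_iy^h,\qquad e:=e(b),\qquad\Delta:=e+t^{q'}.
\]
Then $v(b)=\sum_{h,i}c_{hi}$ and $\|c_{hi}\|^2\le2e$. From now on, the constants in $O(\cdot)$ and the required smallness of $t$ may depend on $L$, but not on $b$.

We evaluate the objects of Step~1 at a scale $u\in[t,2^{L+N}t]$. Monotonicity of $A_i$ says that
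\[
\ip{A_iy^h}{x_j^l}+\ip{A_ix_j^l}{y^h}\le\ip{A_iy^h}{y^h}+\ip{A_ix_j^l}{x_j^l}.
\]
Multiplying by $\pi_jw_{ji}^l\omega_i^h$, whose factors lie in $[0,1]$, we get
\[
w_{ji}^l\ip{c_{hi}}{\pi_jx_j^l}+\omega_i^h\ip{Y_{jli}}{y^h}\le e+\pi_je_j.
\]
Now replace $x_j^l$ by $x_j^0$ and $y^h$ by $y$. By Lemma~\ref{lem:sweep}(ii), each replacement costs at most $2\sqrt{se\pi_je_j}\le\sqrt s\,(e+\pi_je_j)$. Thus, for all $j,l,h,i$,
\begin{equation}\label{cross}
w_{ji}^l(u)\ip{c_{hi}}{X_j(u)}+\omega_i^h\ip{Y_{jli}(u)}{y}\le O(\Delta).
\end{equation}
Writing $\xi_+:=\max\{\xi,0\}$, define
\begin{gather*}
U(u):=\max_{j,l,i}|\ip{Y_{jli}(u)}{y}|,\qquad V(u):=\max_{j,h,i}|\ip{c_{hi}}{X_j(u)}|,\\
V_+(u):=\max_{j,h,i}\ip{c_{hi}}{X_j(u)}_+.
\end{gather*}
Given $j,h,i$, choose $l$ in \eqref{cross} with $w_{ji}^l(u)\ge\nu$. This yields
\begin{equation}\label{VU}
V_+(u)\le\nu^{-1}U(u)+O(\Delta).
\end{equation}
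Given $j,l,i$, choose instead $h$ with $\omega_i^h\ge\nu$. This yields $\ip{Y_{jli}(u)}{y}_+\le\nu^{-1}V(u)+O(\Delta)$. By \eqref{sizes}, the $M$ numbers $\ip{Y_{jli}(u)}{y}$ have sum $O(u^{q-1}t)=O(\Delta)$. So their negative parts are controlled as well, and
\begin{equation}\label{UV}
U(u)\le M\nu^{-1}V(u)+O(\Delta).
\end{equation}

\emph{Step 4: comparing two scales.} As functions of $u$, we have $\ip{c_{hi}}{X_j'(u)}\in H_1$ and $\ip{Y'_{jli}(u)}{y}\in H_2$. On $[t,2^{L+N}t]$ they differ from $\ip{c_{hi}}{X_j(u)}$ and $\ip{Y_{jli}(u)}{y}$ by $O(\sqrt e\,t^{q'/2})$ and $O(t^{q+1})$, respectively. Both errors are $O(\Delta)$. Lemma~\ref{lem:growth} is uniform over $H_1$ and $H_2$, so it applies whatever the vectors $c_{hi}$ and $y$ are. It gives
\[
U^\sharp(t)\le2^{-L(q/2-\delta)}U^\sharp(2^Lt)+O(\Delta),\qquad
V^\sharp(2^Lt)\le2^{L(a+\delta)}V^\sharp(t)+O(\Delta).
\]
We chain \eqref{VU}, the first of these bounds, \eqref{UV} and the second bound. Since $q/2-a-2\delta=\delta$, we obtain from \eqref{chooseL} that
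\begin{equation}\label{onesided}
V_+^\sharp(t)\le M\nu^{-2}2^{-L\delta}V^\sharp(t)+O(\Delta)\le\frac{V^\sharp(t)}{\Gamma+1}+O(\Delta).
\end{equation}

\emph{Step 5: the point $z(t)$.} Choose $j_0$ with $\pi_{j_0}(t)\ge1/J$ and let
\[
\tilde z:=\Lambda X_{j_0}(t)+\sum_{d=0}^{N-1}\sum_{j=1}^JX_j(2^dt).
\]
This point does not depend on $b$. The double sum has norm at most $2^Nt$, so $\|\tilde z\|\le(\Lambda+2^N)t$.

The number $\ip{v(b)}{\tilde z}$ is a linear combination of all the numbers $\ip{c_{hi}}{X_j(2^dt)}$. Its coefficients are at least $1$ and add up to $\Gamma$. The largest negative part of these numbers is at least $V^\sharp(t)-V_+^\sharp(t)$. By \eqref{onesided}, there is therefore a constant $C$ such that
\begin{equation}\label{precert}
\ip{v(b)}{\tilde z}\le\Gamma V_+^\sharp(t)-\big(V^\sharp(t)-V_+^\sharp(t)\big)\le C\Delta.
\end{equation}

It remains to rescale $\tilde z$ while keeping it away from $F$. Let $\mathcal T\supseteq F$ be the closure of $\bigcup_{t>0}F/t$, that is, the tangent cone of $F$ at $0$. As $t\downarrow0$, the functions $\dist(\cdot,F/t)$ decrease to $\dist(\cdot,\mathcal T)$. By Dini's theorem, the convergence is uniform on the unit ball. Hence $\dist(x,\mathcal T)\ge\kappa t/2$ for all $x\in\Omega_\kappa(t)$ when $t$ is small. Since $\mathcal T$ is a cone,
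\[
\dist(\tilde z,\mathcal T)\ge\frac{\Lambda\kappa t}{2J}-2^Nt=t.
\]
Choose $\tau>0$ with $\tau(\Lambda+2^N)\le1$ and $\tau C\le1-\alpha$, and let $z(t):=\tau\tilde z$. Then $\|z(t)\|\le t$ and $\dist(z(t),F)\ge\dist(z(t),\mathcal T)\ge\tau t$. Finally, \eqref{precert} gives \eqref{cert}.
\end{proof}

\begin{lemma}\label{lem:conseq}
In the setting of Proposition~\ref{prop:key}, the following hold for small $t$.
\begin{enumerate}
\item[\rm(i)] Every admissible sequence with $x^0=z(t)$ satisfies $\dist(x^k,F)\ge\tau t/2$ for all $k\le\tau^2t^{2-q'}/8$.
\item[\rm(ii)] $\eta_{\tau/2}(t)\le(2/\tau)\,t^{q'-1}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Take $p=0$ and write $z=z(t)$. The sequence in (i) stays in $\B(0,t)$. By \eqref{cert} and Lemma~\ref{lem:sweep}(iii), $\|x^{ks}-z\|^2\le2kt^{q'}\le\tau^2t^2/4$. Hence $\dist(x^k,F)\ge\dist(x^{ks},F)\ge\tau t/2$.

For (ii), let $\lambda:=\tau^2t^{2-q'}/4$. The contraction $x\mapsto(z+\lambda(I-\bar A)x)/(1+\lambda)$ has a fixed point $x$, which solves $x+\lambda\bar Ax=z$. Since $\ip{\bar Ax}{x}\ge0$, we have $\|x\|\le\|z\|\le t$. Applying \eqref{cert} to the sweep in \eqref{meansweep}, we find
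\[
\lambda\|\bar Ax\|^2=\ip{\bar Ax}{z-x}\le t^{q'}.
\]
Thus $\|\bar Ax\|\le(2/\tau)t^{q'-1}$. Moreover $\|z-x\|=\lambda\|\bar Ax\|\le\tau t/2$, so $x\in\Omega_{\tau/2}(t)$.
\end{proof}

For a given admissible control, let $N_\kappa(t)$ be the least $k$ such that $\dist(x^k,F)<\kappa t$ for all $x^0\in\B(p,t)$. This is the worst-case cost of reducing an error of size $t$ near $p$ by the factor $\kappa$. We can now state the main result.

\begin{theorem}[The exact exponent]\label{thm:main}
Let $T_1,\dots,T_m$ be averaged operators definable in an $o$-minimal structure. Let $p$ be a boundary point of $F$, let $R>0$, and let $r_*=\theta/(1-\theta)$ be as in Definition~\ref{def:theta}. The following statements hold, with constants that do not depend on the admissible control.
\begin{enumerate}
\item[\rm(i)] Let $0<r<r_*$. There is $C>0$ such that every admissible sequence that starts in $\B(p,R)$ and converges to $p$ satisfies
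\[
\|x^k-p\|\le Ck^{-r}\qquad\forall\,k\ge1.
\]
Moreover, $N_\kappa(t)=O(t^{-1/r})$ as $t\to0_+$, for every $\kappa$.
\item[\rm(ii)] Let $r_*<r<\infty$. There are $c>0$ and points $z_k\to p$ such that, for each large $k$, every admissible sequence with $x^0=z_k$ satisfies
\[
\dist(x^k,F)\ge ck^{-r}.
\]
Moreover, $N_\kappa(t)\ge ct^{-1/r}$ for all small $\kappa$ and $t$.
\item[\rm(iii)] Suppose that the structure is polynomially bounded. Then $\theta>0$. If $\theta<1$, both {\rm(i)} and {\rm(ii)} hold with $r=r_*$. In particular, $N_\kappa(t)\asymp t^{-(1-\theta)/\theta}$ for each small $\kappa$. If $\theta=1$, the sequences in {\rm(i)} converge linearly.
\end{enumerate}
\end{theorem}
\begin{proof}
We first show that
\begin{equation}\label{indeps}
\ind\eps_\kappa\le\sigma+1\qquad\text{for every }\kappa.
\end{equation}
Otherwise, choose $\sigma+1<q'<q<\ind\eps_\kappa$. Proposition~\ref{prop:key} applies, and Lemma~\ref{lem:conseq}(ii) gives $\ind\eta_{\tau/2}\ge q'-1>\sigma$. This contradicts the definition of $\sigma$.

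(i) Here $\sigma+1<2+1/r$, so \eqref{indeps} implies
\begin{equation}\label{cost}
t^2/\eps_\kappa(t)=O(t^{-1/r}).
\end{equation}
The bound on $N_\kappa$ follows from Theorem~\ref{thm:general}(ii). The sum in Theorem~\ref{thm:general}(iii) is $O(2^{j/r})$. Thus $\|x^k-p\|\le2^{-j}R$ whenever $k\ge C'2^{j/r}$, for a suitable $C'$. Taking the largest such $j$ gives the rate. The finitely many $k<C'$ are covered by $\|x^k-p\|\le R$.

(ii) Now $q':=2+1/r<\sigma+1$. Choose $\kappa_0$ and $q$ with $q'<q<1+\ind\eta_{\kappa_0}$. Theorem~\ref{thm:general}(i) gives $\eps_{\kappa_0}(t)=O(t^q)$, so Lemma~\ref{lem:conseq}(i) applies. It shows that $N_\kappa(t)>\tau^2t^{-1/r}/8$ for $\kappa\le\tau/2$. It also gives the first assertion, with $z_k:=z(t)$ for $t:=(\tau^2/(8k))^r$.

(iii) By (D3), $\ind\eta_\kappa$ takes finitely many values, all finite. So $\sigma<\infty$, and $\eta_{\kappa_0}(t)\asymp t^\sigma$ for some $\kappa_0$. Hence $\eps_{\kappa_0}(t)=O(t^{\sigma+1})$. By \eqref{indeps} and (D3), we also have $t^{\sigma+1}=O(\eps_\kappa(t))$ for every $\kappa$. If $\sigma>1$, then \eqref{cost} holds with $r=r_*$, and the proof of (ii) works with $q=q'=\sigma+1$. If $\sigma=1$, the sum in Theorem~\ref{thm:general}(iii) is $O(j)$, which is linear convergence.
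\end{proof}

\begin{corollary}\label{cor:unique}
Suppose that $F=\{p\}$ and $\theta<1$. For every admissible control,
\[
\max_{x^0\in\B(p,R)}\|x^k-p\|=k^{-\theta/(1-\theta)+o(1)}.
\]
In a polynomially bounded structure, the left-hand side is $\asymp k^{-\theta/(1-\theta)}$.
\end{corollary}
\begin{proof}
Every admissible sequence converges to $p$, and $\|x^k-p\|\le R$. Apply Theorem~\ref{thm:main}.
\end{proof}

Random controls are typically not admissible, but the same tools apply to them.

\begin{corollary}[Random weights]\label{cor:random}
Suppose that the structure is polynomially bounded, $F=\{p\}$ and $\theta<1$. Let the $w^k\in\W$ be random, with $\mathbb E[w_i^k\mid w^0,\dots,w^{k-1}]\ge\nu$ for all $i,k$. Let $k(t)$ be the first index with $\|x^k-p\|<t$. Then
\[
\sup_{x^0\in\B(p,R)}\mathbb E\,k(t)\asymp t^{-(1-\theta)/\theta}\qquad\text{as }t\to0_+.
\]
\end{corollary}
\begin{proof}
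We use the preceding results with $s=1$. Put $e_k:=\sum_iw_i^k\ip{A_ix^k}{x^k-p}$ and $v_k:=x^k-x^{k+1}$. Both are linear in $w^k$. So the conditional expectation of $(e_k,v_k)$ given the past is $(e(b_k),v(b_k))$, where $b_k$ is the sweep from $x^k$ with the conditional mean weights.

Let $\chi_k$ be the indicator of the event $u/2\le\|x^k-p\|\le u$. By \eqref{step}, the indices with $\chi_k=1$ are consecutive. Hence, for every $N$ and on every sample path,
\[
\sum_{k<N}\chi_ke_k+u\Big\|\sum_{k<N}\chi_kv_k\Big\|\le c_\alpha u^2.
\]
If $Z:=\mathbb E\sum_{k<N}\chi_k$ is positive, then $Z^{-1}\mathbb E\sum_{k<N}\chi_k(e_k,v_k)$ lies in the compact convex set $K_{1/2}(u)$. Thus $Z\le c_\alpha u^2/\eps_{1/2}(u)=O(u^{1-\sigma})$. Letting $N\to\infty$ and summing over $u=2^{-j}R\ge t$ gives the upper bound.

For the lower bound, let $u:=2t/\tau$ and $x^0=z(u)$, taken from Proposition~\ref{prop:key} with $q=q'=\sigma+1$. Taking conditional expectations in the proof of Lemma~\ref{lem:sweep}(iii), we get $\mathbb E\|x^k-z(u)\|^2\le2ku^{\sigma+1}$. For $k=\lfloor\tau^2u^{1-\sigma}/16\rfloor$ this is at most $t^2/2$. Since $\|z(u)-p\|\ge2t$, Markov's inequality shows that $\|x^k-p\|\ge t$ with probability at least $1/2$. On this event $k(t)>k$.
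\end{proof}

\subsection{Tight rates for gradient-type operators}
We now drop definability and assume that $A_i=\nabla f_i$, where $f_i$ is convex and $\min f_i=0$. This covers gradient steps, projections (with $f_i=\frac12\dist^2(\cdot,C_i)$) and proximal maps (with $f_i$ a Moreau envelope). Convexity then takes the place of Proposition~\ref{prop:key}.

Let $B\not\subseteq F$ be a closed ball centered at a point of $F$. For small $t>0$, put
\[
g_0(t):=\min\Big\{\sum_if_i(x)\ \Big|\ x\in B,\ \dist(x,F)\ge t\Big\}.
\]

\begin{theorem}\label{thm:grad}
Suppose that $g_0\asymp g$ near $0_+$, where $g:(0,1]\to(0,\infty)$ satisfies $\liminf_{t\to0_+}g(2t)/g(t)>4$. Let $t_k$ be the largest $t\in\{1,\frac12,\frac14,\dots\}$ with $kg(t)\le t^2$. Then, for every admissible control,
\[
\max_{x^0\in B}\dist(x^k,F)\asymp t_k\qquad\text{as }k\to\infty.
\]
\end{theorem}
\begin{proof}
Let $G(t):=t^2/g(t)$. There is $\mu>1$ such that $G(t/2)\ge\mu G(t)$ for small $t$. So $t_k$ is well defined and tends to $0$, and $G(2t_k)<k\le G(t_k)$ for large $k$. By \eqref{step}, sequences that start in $B$ stay there.

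For the upper bound, consider a sweep from $x^0\in B$, with dissipation $e$ relative to $p=P_Fx^0$. Given $i$, choose $l$ with $w_i^l\ge\nu$. Convexity and Lemma~\ref{lem:sweep}(ii) give
\[
f_i(x^0)\le\ip{A_ix^l}{x^l-p}+\ip{A_ix^0}{x^0-x^l}\le\big(\nu^{-1}+\sqrt{2sC_0}\big)e.
\]
By Lemma~\ref{lem:sweep}(i), a sweep that starts at distance at least $t$ from $F$ therefore lowers the squared distance by at least a fixed multiple of $g_0(t)$. So the passage from distance $2t$ to distance $t$ takes $O(G(t))$ steps. Summing a geometric series, we see that a small dyadic accuracy $t$ is reached within $CG(t)$ steps. Fix $j\ge1$ with $C\mu^{1-j}\le1$. For large $k$ we have $CG(2^jt_k)\le k$, and hence $\dist(x^k,F)\le2^jt_k$.

For the lower bound, let $t:=2^{-j}t_k$ with $j$ to be chosen, and let $x$ attain $g_0(t)$. Put $p:=P_Fx$ and $z:=p+(1-\alpha)(x-p)$. Then $p,z\in B$ and $\dist(z,F)\ge(1-\alpha)t$. For every $y$, convexity and $f_i(y)\ge0$ give
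\[
\ip{A_iy}{x-p}\le\ip{A_iy}{y-p}+f_i(x).
\]
Hence $\ip{v(b)}{z-p}\le(1-\alpha)e(b)+sg_0(t)$ for every sweep $b$. If $x^0=z$, Lemma~\ref{lem:sweep}(iii) yields
\[
\|x^{ks}-z\|^2\le2ksg_0(t)\le C'\mu^{-j}t^2.
\]
Fix $j$ with $C'\mu^{-j}\le(1-\alpha)^2/4$. Then $\dist(x^k,F)\ge\dist(x^{ks},F)\ge(1-\alpha)t/2$.
\end{proof}

The condition on $g$ holds if $g$ is regularly varying with index greater than $2$, or rapidly varying with index $\infty$.

\section{Applications and examples}\label{sec:ex}

\subsection{A multiplier step combined with a proximal step}\label{sec:lag}
Let $\E=\R^2$. Define $T_1(u,\lambda):=(\hat u,\hat\lambda)$ by
\[
\hat u+2\hat\lambda\hat u=u,\qquad\hat\lambda=\max\{0,\lambda+\hat u^2\}.
\]
This is one step of the proximal method of multipliers \cite{Roc} for the constraint $u^2\le0$. It is the resolvent of the maximal monotone operator associated with the Lagrangian $\lambda u^2$ on $\R\times\R_+$, so it is $\frac12$-averaged. For rational $\beta\in[1,2]$, let $T_2$ be the proximal map of $(u,\lambda)\mapsto|\lambda|^{\beta+1}/(\beta+1)$. Both operators are semialgebraic, and
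\[
A_1(u,\lambda)=\big(2\hat\lambda\hat u,\,-\max\{\hat u^2,-\lambda\}\big),\qquad A_2(u,\lambda)=(0,h(\lambda)).
\]
Here $h$ is continuous, odd and increasing. Near the origin, $|h(\lambda)|\asymp|\lambda|^\beta$ and $|\hat u|\asymp|u|$. We have $F=\{0\}$.

Let $t:=\|(u,\lambda)\|$ be small. The larger of the two residuals is at least $\max\{\hat u^2,|h(\lambda)|\}\ge ct^2$, and it has order $t^2$ at $(t,0)$. So the best index in \eqref{eb} is $\rho=1/2$, and \eqref{LLcount} gives the rate $k^{-1/2}$ for every $\beta$. Along a sweep from $(t,0)$ we have $\lambda=O(t^2)$, so the dissipation is $O(t^4)$. Thus the smallest decrease over one sweep also leads only to $k^{-1/2}$.

We now compute $\theta$. If $\lambda\le0$, or if $\lambda>0$ and $h(\lambda)\notin[\hat u^2/2,2\hat u^2]$, the second coordinate of $A_1+A_2$ has absolute value at least $ct^2\ge ct^{1+2/\beta}$. In the remaining case, $|u|\asymp t$ and $\hat\lambda\asymp\lambda\asymp t^{2/\beta}$, so the first coordinate has order $t^{1+2/\beta}$. The second coordinate vanishes on the curve $h(\lambda)=\hat u^2$, which contains points of every small norm. Therefore $\sigma=1+2/\beta$, and Corollary~\ref{cor:unique} gives
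\[
\max_{\|x^0\|\le R}\|x^k\|\asymp k^{-\beta/2}
\]
for every admissible control. With $\rho=1/2$ fixed, the true exponent takes every rational value between the exponent in \eqref{LLrate} and its double.

\subsection{A H\"older-entropic error bound}
In \cite[Section~4.1]{LL}, the set $C_2\subseteq\R^2$ is the horizontal axis and $C_1$ is the epigraph of an even convex function $\gamma$ with $\gamma(u)\asymp u^2/\ln^2|u|$ near $0$. By \cite[Theorem~4.1]{LL}, $\max_i\dist(x,C_i)\ge c\gamma(\|x\|)$ near the origin.

Let $T_1=P_{C_1}$, and let $T_2$ be the proximal map of $\dist(\cdot,C_2)^{\beta+1}/(\beta+1)$ with $\beta\ge1$. Then $f_2\asymp\dist(\cdot,C_2)^{\beta+1}$ on bounded sets. The error bound and the test point $(t,\gamma(t))$ show that $g_0(t)\asymp(t/\ln(1/t))^{2\beta+2}$. By Theorem~\ref{thm:grad}, every admissible control satisfies
\[
\max_{\|x^0\|\le R}\|x^k\|\asymp k^{-1/(2\beta)}(\ln k)^{1+1/\beta}.
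\]
The computation for $\beta=1$ also covers $T_2=P_{C_2}$. So the upper bound of order $(\ln k)^2/\sqrt k$, expressed in \cite{LL} through the Lambert $W$ function, is attained in the worst case. For $\beta>1$, the same test point shows that $\rho\le1/(2\beta)$ in \eqref{eb}. The exponent in \eqref{LLrate} is then at most $1/(4\beta-2)$, which is smaller than the true exponent $1/(2\beta)$.

\subsection{A logarithmic factor that depends on the weights}\label{sec:log}
Our last example shows that, without polynomial boundedness, the $o(1)$ in Corollary~\ref{cor:unique} cannot be replaced by any factor common to all controls.

Write $x=(u,y)\in\R\times\R^2$ and $Qy:=(-y_2,y_1)$. Let $\ell(r):=1/\ln(1/r)$ for $0<r\le\exp(-4)$, let $\ell(r):=1/4$ for larger $r$, and let $\ell(0):=0$. We abbreviate $\ell(\|y\|)$ to $\ell$. Take $T_1=P_C$ with $C=\{x\mid y_1\ge u^2\}$, and define $T_2,T_3$ by
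\[
A_2x=\tfrac18\big(0,\ \ell^2y+\ell\,Qy\big),\qquad A_3x=\tfrac18\big(0,\ \ell^2y-\ell\,Qy\big).
\]
Since $0\le r\ell'(r)\le\ell(r)^2$, the Jacobian $S$ of $y\mapsto\ell^2y\pm\ell Qy$ satisfies $\ip{S\xi}{\xi}\ge\ell^2\|\xi\|^2/2$ and $\|S\|\le2\ell$ wherever $\|y\|\notin\{0,\exp(-4)\}$. Thus $\|S\xi\|^2\le8\ip{S\xi}{\xi}$. Integrating along segments gives \eqref{coco} with $\alpha=1/2$. The operators are definable in the real exponential field, which is $o$-minimal \cite{Wil}, and $F=\{0\}$. We will use the estimate
\begin{equation}\label{parab}
u^2-y_1\le2\dist(x,C)\qquad\text{for }\|x\|\le1/2.
\end{equation}

\paragraph{The weights $(\frac13,\frac13,\frac13)$.}
The rotations cancel, and $\bar A$ is the gradient of the convex function
\[
f(x)=\frac16\dist^2(x,C)+\frac1{12}\int_0^{\|y\|}\ell(r)^2r\,dr.
\]
Let $\|x\|=t$ be small. Either $\|y\|\ge t^2/2$, or $\dist(x,C)\ge t^2/8$ by \eqref{parab}. In both cases $f(x)\ge ct^4\ell(t)^2$, and this order is attained at $(t,t^2,0)$. Theorem~\ref{thm:grad}, applied to the single operator $I-\bar A$, gives
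\[
\max_{\|x^0\|\le R}\|x^k\|\asymp\frac{\ln k}{\sqrt k}.
\]

\paragraph{The weights $(\frac12,\frac13,\frac16)$.}
Let $t$ be small and $\delta\in(0,1)$. Suppose that $N\ge(\delta t)^{-2}$ consecutive iterates satisfy $t/2\le\|x\|\le t$, and denote averages over them by $\operatorname{av}$. By \eqref{step} and the Cauchy--Schwarz inequality,
\begin{equation}\label{avs}
\operatorname{av}(\dist(x,C))+\operatorname{av}(\ell\|y\|)=O(t/\sqrt N)=O(\delta t^2).
\end{equation}
Each step subtracts $(3\ell^2y_2+\ell y_1)/48$ from $y_2$. Telescoping and using $\ell\le\ell(t)$, we obtain
\begin{equation}\label{avup}
\operatorname{av}(\ell y_1)=O(\delta\ell(t)t^2)+O(t/N)=O(\delta\ell(t)t^2).
\end{equation}
If $\delta$ is small, \eqref{avs} shows that at least half of the iterates have $\dist(x,C)\le t^2/32$ and $\ell\|y\|\le t^2$. For these, $\|y\|\le t/4$ and so $u^2\ge3t^2/16$. Then \eqref{parab} gives $y_1\ge t^2/8$, whence $\ell y_1\ge\ell(t)t^2/24$. All the iterates satisfy $\ell y_1\ge-2\ell(t)\dist(x,C)$. Consequently,
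\[
\operatorname{av}(\ell y_1)\ge\ell(t)t^2/48-O(\delta\ell(t)t^2).
\]
This contradicts \eqref{avup} for a small fixed $\delta$. So only $O(t^{-2})$ iterates satisfy $t/2\le\|x\|\le t$. Summing over dyadic $t$, and using Theorem~\ref{thm:general} for the finitely many large scales, we find
\[
\max_{\|x^0\|\le R}\|x^k\|=O(1/\sqrt k).
\]
Both controls have exponent $1/2$, by Corollary~\ref{cor:unique}. Their worst-case errors nevertheless differ by a factor of order at least $\ln k$.

\end{document}
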